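# Cyclades by Double Counting: A Short Proof of Conflict-free Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of Pan et al. on Cyclades, a method that runs stochastic updates in parallel and returns the serial output. The original proof imports a theorem on site percolation and carries it through two changes of sampling model. We replace that whole chain by one inequality, found by counting in two ways the conflict groups that miss the last sampled update. The argument covers every batch size $(1-\epsilon)n/\Delta$ and counts repeated samples. We obtain the original running time $O(E_u\kappa\log^2 n/P)$ without the original hypothesis on update degrees, and $O(E_u\kappa\log n/P)$ with it.

## 1 Introduction

Since Hogwild! [NRRW11], a common way to parallelize stochastic optimization has been to let cores update a shared model without locks. The result then differs from that of a serial run and needs its own convergence analysis. Cyclades, due to Pan et al. [PLT+16], avoids this. It samples a batch of updates, divides the batch into groups that share no variables, and gives each group to one core. Their main theorem says that the speedup is linear up to logarithmic factors.

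The difficulty is to show that the groups are small. Suppose that each of $n$ updates conflicts with at most $\Delta$ others, and that a batch has $(1-\epsilon)n/\Delta$ samples. Pan et al. start from a theorem of Krivelevich [Kri16], which is proved by driving a depth-first search with independent coins. They then pass from independent coins to sampling without replacement, and from there to sampling with replacement.

In this note we work with the sampled sequence itself. Add one sample at a time, and follow the expected number of groups of size $k$. By symmetry, the $m$th sample accounts for a fraction $k/m$ of these groups. By the degree bound, it destroys a fraction at most $k\Delta/n$ of the earlier ones. The expected number therefore keeps growing, at a rate proportional to $k$, until $m$ reaches $n/\Delta$. It never exceeds $n$, so at $m=(1-\epsilon)n/\Delta$ it must be exponentially small in $k$.

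Section 2 fixes the model, and Section 3 derives the main theorem from four statements whose short proofs are in the appendices. Section 4 compares the two proofs, Section 5 credits earlier work, and Section 6 concludes.

## 2 Stochastic Updates and Their Conflicts

There are $n$ updates acting on a model in shared memory. Update $j$ reads and writes only a fixed nonempty set of $d_j$ variables. The serial algorithm samples $T$ updates and applies them in order.

**The graphs.** We keep the notation of [PLT+16].

**Definition 1.** The bipartite graph $G_u$ joins each update to its variables. It has $E_u=\sum_j d_j$ edges, maximum left degree $\Delta_L=\max_j d_j$, and average left degree $\overline\Delta_L=E_u/n$. The conflict graph $G_c$ joins two distinct updates when they share a variable. Its maximum degree is $\Delta\ge1$.

**Definition 2.** A *draw* is a position in the sampled sequence, together with the update $j$ sampled there. Its *weight* is $d_j$. Two draws *conflict* if they share a variable, so two draws of the same update conflict. The *groups* of a set of draws are its connected components under this relation. The *size* of a group is its number of draws, and its *weight* is their total weight.

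**The algorithm and its cost.** Cyclades cuts the sequence into consecutive batches of $B=\lfloor(1-\epsilon)n/\Delta\rfloor\ge1$ draws, the last possibly shorter. For each batch it takes three steps.

1. Find the groups of the batch.
2. Allocate whole groups to the $P$ cores.
3. Execute each group in sampled order, and wait for all cores to finish.

Conflicting draws are executed in their sampled order, and all other pairs commute. The output is therefore always the serial one.

As in [PLT+16], executing update $j$ costs $O(\kappa d_j)$, where $\kappa\ge1$. A sample, a barrier and a shared-memory access each cost $O(1)$. The accesses include the *min-write* $a\leftarrow\min(a,b)$ on which their `push-label` routine is built, and which we take to be atomic. We charge for all three steps.

**The main result.**

**Theorem 1 (informal).** *Let $T=\Theta(n)$ updates be sampled uniformly, with or without replacement. On $P=O(n/(\Delta\Delta_L))$ cores, Cyclades returns the serial output, and with high probability its speedup is $\Omega(P/\log n)$.*

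The formal statement is Theorem 3, which contains the main theorem of Pan et al. [PLT+16, Theorem 4].

## 3 Cyclades: Shattering by Double Counting

Write $Z_i$ for the total weight of batch $i$, and $Z=\sum_i Z_i$. In our cost model the serial algorithm is charged $\kappa Z$, up to a constant factor.

**Large groups are rare.** The following theorem is the heart of the proof.

**Theorem 2.** *Let $0<\epsilon<1$, and take $b\le(1-\epsilon)n/\Delta$ uniform draws, with or without replacement. For every $k\ge2$, the expected number of groups of size $k$ is at most $n\,e^{1-\epsilon^2k/2}$.*

We also need to know that the total weight is not much more than its mean. Both statements are proved in Appendix A.

**Lemma 1.** *For $T=cn$ independent uniform draws and any $s>0$,*
$$\Pr[\,Z>2cE_u+s\Delta_L\,]\le2^{-s}.$$

**Sharing work among cores.** The rest of the analysis is deterministic. We use one scheduling fact twice, first for single draws and then for groups. It is proved in Appendix B.

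**Lemma 2.** *Let $r\le n$ jobs have positive weights with sum $W$ and maximum $w$. In time $O((r/P+1)\log n)$ they can be allocated so that each core has load at most $W/P+w$.*

**Finding the groups.** A small group has small diameter, so label propagation finds it quickly. Appendix C gives the details.

**Lemma 3.** *Suppose that every group of batch $i$ has size at most $K$, where $K\ge\ln n$. Then the groups, as ordered lists with their weights, can be computed in time $O(K(Z_i/P+\Delta_L))$.*

**Adding up the batches.**

**Theorem 3.** *Fix $\epsilon\in(0,1)$, $c\ge1$ and $\zeta>0$. Run Cyclades with batch size $B=\lfloor(1-\epsilon)n/\Delta\rfloor$ on $P=O(n/(\Delta\Delta_L))$ cores, for $T=cn$ updates sampled uniformly with replacement. For every $G_u$, with probability $1-O(n^{-\zeta})$ the running time is*
$$O\!\left(\frac{E_u\,\kappa}{P}\log^2 n\right).$$
*If $\Delta_L/\overline\Delta_L\le\sqrt n$, as assumed in [PLT+16], then $\log^2 n$ can be replaced by $\log n$.*

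*Proof.* Let $K=\lceil2(\zeta+3)\epsilon^{-2}\ln n\rceil$. There are at most $cn$ batches and at most $n$ possible group sizes. By Theorem 2, the probability that some group has size greater than $K$ is at most
$$cn\cdot n\cdot n\,e^{1-\epsilon^2K/2}\le ec\,n^{-\zeta}.$$

Suppose there is no such group. Then every group has weight at most $K\Delta_L$. By Lemmas 2 and 3, the three steps for batch $i$ take time $O(\kappa K(Z_i/P+\Delta_L))$. There are $\lceil T/B\rceil=O(\Delta)$ batches. Also $\Delta\Delta_L=O(n/P)=O(Z/P)$, because $Z\ge T\ge n$. The total time is therefore
$$O\!\left(\frac{\kappa Z}{P}\log n\right).\tag{1}$$

Lemma 1 with $s=\zeta\log_2n$ gives $Z=O(E_u+\Delta_L\log n)$ with probability at least $1-n^{-\zeta}$. This is always $O(E_u\log n)$, since $\Delta_L\le E_u$. If $\Delta_L/\overline\Delta_L\le\sqrt n$, then $\Delta_L\le E_u/\sqrt n$, and it is $O(E_u)$. ∎

**Remark 1.** The bound (1) is the speedup stated in Theorem 1. For sampling without replacement, each pass over the data is a random permutation and is cut into batches separately. This adds at most $\lceil c\rceil$ batches, and the proof of (1) is unchanged. Lemma 1 is then unnecessary, because $Z\le\lceil c\rceil E_u$.

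## 4 Comparison of the Proofs

The table lists what each proof needs, including the work done inside cited results.

| Step | Pan et al., with [Kri16] | This note |
|---|---|---|
| Small components | Depth-first search coupled to a coin sequence, then a Chernoff bound on every window of that sequence | One double count, inequality (2) |
| Fixed batch size | Conditioning on the mode of a binomial | Not needed |
| Sampling with replacement | A second comparison, by monotonicity | Not needed |
| Total weight | Hoeffding's inequality and the degree hypothesis | $2^x\le1+x$ and Markov's inequality |
| Finding groups | Two ranges of $P$, with a cited cost bound | One routine, analyzed directly |
| Allocation | Guarantee for greedy scheduling | Cutting an interval into $P$ equal parts |

Working with draws has one further benefit. The component bound in [PLT+16, Theorem 3] counts distinct vertices of $G_c$, whereas a core must execute an update each time it is drawn. Theorem 2 counts these repetitions, so they need no separate argument.

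## 5 Related work

The algorithm and the theorem are due to Pan et al. [PLT+16]. The use of Krivelevich's theorem, together with a transfer to samples of fixed size, appeared earlier in work on parallel correlation clustering [PPO+15].

The closest result to Theorem 2 is [Kri16, Theorem 1], which adapts the depth-first search method of Krivelevich and Sudakov [KS13]. The bound $k\Delta$ on the neighborhood of a connected set, which we also use, appears in its proof. Diskin and Krivelevich [DK21] sharpen that theorem by the same method. Exploration is also the basis of the recent analysis of bond percolation on general graphs by Christoph, Morawski and Wigderson [CMW26].

Another standard approach is a union bound over witness trees. Bansal, Prabhu, Singla and Sundaram [BPSS26] apply it to edges sampled with replacement. Such a bound handles repetitions, but it gives up a constant factor in the sample size, so it does not reach $(1-\epsilon)n/\Delta$ for small $\epsilon$.

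Counting components in expectation goes back to Erdős and Rényi [ER60]. The idea of exploiting a trivial bound at another density is also old. Kesten [Kes82] bounds the number of lattice animals using the fact that cluster probabilities sum to at most one; see also Hammond [Ham05]. Inequality (2) is a version of this idea for samples of fixed size, in which exchangeability takes the place of a formula for cluster probabilities. We have not seen it stated in this form.

The other ingredients are standard. Lemma 1 is the usual exponential moment argument. Label propagation is used in [PLT+16], following [KTF09]. The load bound $W/P+w$ is Graham's [Gra66], and prefix sums by doubling are described in [HS86].

## 6 Conclusion

The speedup of Cyclades comes from two properties of its samples: they are exchangeable, and a new one meets a group of size $k\ge2$ with probability at most $k\Delta/n$. These properties bound the group sizes directly, and elementary scheduling turns that bound into the running time.

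## A Sampling Proofs

**Proof of Theorem 2.** Put $M=n/\Delta$. We may assume $k\le b$, so $k<M$. Continue sampling until there are $\lfloor M\rfloor$ draws, and let $a_m$ be the expected number of groups of size $k$ formed by the first $m$ draws. Fix an integer $m$ with $b<m\le M$.

Given the first $m-1$ draws, draw $m$ conflicts with any one of their groups of size $k$ with probability at most $k/M$:

- *With replacement,* at most $k\Delta$ of the $n$ updates share a variable with the group. If the group repeats a single update, there are at most $\Delta+1\le k\Delta$ of them. Otherwise each update in the group is a $G_c$-neighbor of another, so the neighborhoods of its at most $k$ updates cover them all.
- *Without replacement,* each update in the group has a neighbor inside it. So at most $k(\Delta-1)$ undrawn updates conflict with the group, while more than $n-M=M(\Delta-1)$ updates are undrawn.

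Now count the groups of size $k$ among the first $m$ draws that do not contain draw $m$. The draws are exchangeable, so the expected count is unchanged if we exclude a uniformly random one of the $m$ draws instead. It therefore equals $(1-k/m)a_m$. The groups being counted are also exactly the groups of size $k$ among the first $m-1$ draws with which draw $m$ does not conflict. Hence
$$\Bigl(1-\frac km\Bigr)a_m\ \ge\ \Bigl(1-\frac kM\Bigr)a_{m-1}.\tag{2}$$

Dividing by $1-k/M$ gives
$$a_{m-1}\le\Bigl(1-\frac{k(M-m)}{m(M-k)}\Bigr)a_m\le e^{-k(M-m)/M^2}a_m.$$
We chain these inequalities over $b<m\le M$. Since $a_{\lfloor M\rfloor}\le n$ and
$$\sum_{b<m\le M}(M-m)\ \ge\ \int_b^M(M-x)\,dx-M\ \ge\ \frac{\epsilon^2M^2}{2}-M,$$
we obtain $a_b\le n\,e^{k/M-\epsilon^2k/2}\le n\,e^{1-\epsilon^2k/2}$. ∎

**Proof of Lemma 1.** The weights of the draws are independent, lie in $[0,\Delta_L]$, and have mean $\overline\Delta_L$. Since $2^x\le1+x$ on $[0,1]$,
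$$\mathbb E\,2^{Z/\Delta_L}\le\bigl(1+\overline\Delta_L/\Delta_L\bigr)^{cn}\le e^{cE_u/\Delta_L}\le2^{2cE_u/\Delta_L}.$$
Markov's inequality gives the claim. ∎

## B Allocating Jobs

**Proof of Lemma 2.** Lay the jobs end to end in $[0,W)$, as intervals whose lengths are their weights. Give core $p$ the jobs that start in $[(p-1)W/P,\ pW/P)$. These jobs lie within an interval of length $W/P+w$, which bounds the load.

The starting points are prefix sums of the weights. To compute them, in round $t=0,1,\dots$ add to each entry the old value of the entry $2^t$ places to its left, if there is one. This takes $\lceil\log_2r\rceil$ rounds, each of time $O(r/P+1)$. Each core then finds its first and last job by binary search. ∎

The greedy rule of [PLT+16], which gives each job to a least loaded core, has the same load bound: just before a core receives its last job, its load is at most $W/P$. So our bound on the execution time also holds for their allocation.

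## C Computing the Groups in Parallel

**Proof of Lemma 3.** Allocate the individual draws by Lemma 2. A round in which each draw does $O(1)$ work per variable then takes time $O(Z_i/P+\Delta_L)$.

Label each draw by its position, and give each variable touched by the batch a cell holding $\infty$. In one round, every draw min-writes its label to the cells of its variables. After a barrier, it takes the least of those cells as its new label. After $t$ rounds its label is the least position within distance $t$ of it. So within $K$ rounds there is a round in which no label changes, which a shared flag detects. At that point each draw holds the first position of its group.

At most $K$ more rounds produce the ordered lists. In each, the first draw of every group resets a cell belonging to the group to $\infty$, and the unlisted members min-write their positions to it. The winner appends itself to the group's list and adds its weight to the group's total. Finally, one prefix sum packs the groups into an array.

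The batch has at most $Z_i$ draws, so the initial allocation and the final prefix sum cost $O((Z_i/P+1)\log n)$. Since $K\ge\ln n$, the total is $O(K(Z_i/P+\Delta_L))$. ∎
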